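# Post-Hoc Pruning, Run Natively: An Exact 1/k Barrier for Small-Space Order-Independent Memory Writers

Claude

*Autonomous unpublished manuscript*

## Abstract

MemAudit scores an external memory system by pruning its exported store after the stream has ended. A deployed writer meets the same memories one at a time and cannot hold them all. We ask how good a post-hoc pruning rule can be if a small-space writer reproduces it in every arrival order. For unit costs and budget $k$, the worst-case answer is that it cannot improve on keeping the single best memory. On coverage packages with $n$ candidates, securing a $1/k+\varepsilon$ fraction of the best $k$-subset of the export requires $n^{\Omega((\varepsilon/k)^7)}$ bits. This holds even if only the writer's output distribution must be independent of the order. Writers that may depend on the order reach $1/2-\varepsilon$. Polynomial space recovers part of the loss. For exports of size $N$ and every fixed $d$, we give an order-independent writer for any monotone submodular objective that holds $\tilde O(\sqrt k\,N^{1/(d+1)})$ memories in expectation and has ratio $\Omega(k^{2^{-d}}/k)$. For space $N^\gamma$ with $1/2<\gamma<1$ and $N$ large, the optimal ratio is $\Theta(1/\sqrt k)$. The barrier also raises the hardness factor for maximum coverage from about $\sqrt k$ to $k-\varepsilon$, for small linear sketches and for one-pass semi-streaming algorithms on insertion–deletion streams of unrestricted length.

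## 1 Introduction

Bhargava and Sobral Barrento [1] evaluate long-term memory writers against an exact budgeted optimum. The external systems they study were not configured for that budget, so the protocol exports everything a system wrote and prunes it afterwards. Salience pruning keeps the highest-scoring memories. Upper pruning keeps the best feasible subset. The gap between the two is read as a failure of budget-aware selection, with the caution that neither describes a system running natively under the budget.

This paper asks whether that caution can be removed. Is there a good pruning rule whose post-hoc result is also what a small-space writer would have produced during the stream? Salience pruning with fixed scores is reproducible in this sense, but it ignores redundancy. Threshold writers handle redundancy, but their stores depend on the order in which memories arrive. We show that, in the worst case, a small-space writer cannot have both properties.

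**Contributions.** All results concern unit costs and a budget of $k$ memories. (i) We prove that the optimal ratio of order-independent writers with subpolynomial space is exactly $1/k$, already for coverage objectives. (ii) We bound the ratio available with space polynomial in the export size. (iii) We construct an order-independent reference writer that beats $1/k$ by a power of $k$ at every fixed polynomial space level, and is optimal up to a constant between square-root and linear space. (iv) We transfer the barrier to linear sketches and to streams with deletions.

**Relation to distributed coverage.** The closest earlier bounds are for one round of distributed computation. Composable coresets lose a factor $\Omega(\sqrt k/\log k)$ [2]. Assadi and Khanna [3] proved the same for arbitrary low-communication protocols, and deduced it for one-pass dynamic streams. That route cannot pass $\sqrt k$, because an $O(\sqrt k)$-approximate protocol exists [3]. We apply their kind of hiding step repeatedly to one input, using a different arrival order each time.

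## 2 Native Pruning Model

A package has a ground set $\mathcal U$ of $n$ candidate memories and a normalized monotone submodular objective $F$. Every memory has unit cost and forms its own group, and the budget is $k\ge2$. Write $\Delta(T\mid X)=F(T\cup X)-F(X)$. A *coverage package* has $M$ equally weighted evidence units, and $F(X)$ is the weight of the units covered by $X$. This is the default objective of [1] with $0/1$ coverage rows.

An *export* is a set $Y\subseteq\mathcal U$. Its upper-pruned value is
$$\mathrm{OPT}(Y)=\max\{F(X):X\subseteq Y,\ |X|\le k\}.$$
The union denominator of [1] is at least $\mathrm{OPT}(Y)$, so our ceilings also bound the union ratio.

**Definition 1 (Native writer).** A writer knows the package and has a free random seed. It reads each element of an export once, in an arbitrary order, and updates a state encoded by a prefix-free binary code. Its output is a function of the seed and the final state. It *uses $S$ bits* if the expected length of its state is at most $S$ after every stream. Computation is unrestricted.

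**Definition 2 (Order independence and ratio).** A writer is *order-independent* if the distribution of its output depends only on the set $Y$. A writer that outputs stores $X\subseteq Y$ with $|X|\le k$ has *ratio* $\alpha$ if $\mathbb E F(X)\ge\alpha\,\mathrm{OPT}(Y)$ for every $Y$.

An order-independent writer is thus a native implementation of a randomized post-hoc rule $Y\mapsto X$. Its internal state may still depend on the order. Keeping the best singleton, with ties broken consistently, is order-independent, uses $O(\log n)$ bits, and has ratio $1/k$. Without order independence, $O(k\log k/\varepsilon)$ stored memories give ratio $1/2-\varepsilon$ [4].

## 3 Exact Barrier

An order-independent writer must answer as if any chosen part of the export had arrived first. If that part consists of many interchangeable sets, a small state cannot record whether a particular one was present. The next lemma makes this precise. Distances between distributions are in total variation.

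**Lemma 3 (Hiding).** *Let $\Gamma$ be a group of permutations of $\mathcal U$, let $H$ be an abelian group of order $m$, and let $y\mapsto\tau_y$ be a homomorphism $H\to\Gamma$. Suppose the sets $\tau_yC$, $y\in H$, are pairwise disjoint. Take, all independently,*

- *identically distributed random sets $A_y\subseteq C$ and uniform bits $b_y$, for $y\in H$;*
- *a random set $R$ disjoint from every $\tau_yC$;*
- *a uniform $g\in\Gamma$.*

*Put*
$$Y_0=R\cup\bigcup_{y\ne0,\ b_y=1}\tau_yA_y,\qquad Y_1=Y_0\cup A_0 .$$
*If an order-independent writer uses $S$ bits on exports of size at most $\max|Y_1|$, its output distributions on $gY_0$ and $gY_1$ are within $\sqrt{2S/m}$.*

**Theorem 4 (Order independence costs a factor $k$).** *Let $k\ge2$, $S\ge1$ and $0<\varepsilon<1/3$. There is a coverage package with*
$$M,\ \log n=O\big((k/\varepsilon)^7\log 2S\big)$$
*and random exports $Y^-\subseteq Y^+$ that always satisfy*
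$$\mathrm{OPT}(Y^+)=k,\qquad \mathrm{OPT}(Y^-)\le1+\varepsilon,$$
*such that the output distributions of every order-independent $S$-bit writer on $Y^+$ and $Y^-$ are within $\varepsilon$. In particular, such a writer has ratio at most $1/k+2\varepsilon$.*

The construction starts from $k$ memories with disjoint evidence. Each is hidden among look-alikes that are closer, by a constant factor, to one common memory. Each look-alike is then hidden in the same way. After $O(\log(k/\varepsilon))$ generations, only near-copies of the common memory remain unhidden. Proofs of all statements are in Appendix A.

Consequently, neither upper pruning nor offline greedy pruning has a native implementation in subpolynomial space. The same holds for any other post-hoc rule with a guarantee above $1/k$.

## 4 Polynomial Space and a Reference Writer

The exports in Theorem 4 are larger than the writer's space by a high power. Hiding a whole generation at once gives a ceiling for smaller exports.

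**Theorem 5 (Ceiling for bounded exports).** *Let $k\ge2$, $d\ge1$ and $S\ge1$. There is a coverage package with $\log n=O_{k,d}(\log 2S)$ on which every order-independent $S$-bit writer has ratio at most*
$$2(d+1)\,\frac{k^{1/(d+1)}}{k}.$$
*This holds even if exports have at most $k(4k^4d^2S)^d$ memories.*

For the converse we need a deletion rule that stays valid after the memories justifying a deletion have themselves been deleted. Give each memory a price $\lambda(u)>0$, and let $\lambda(T)=\sum_{u\in T}\lambda(u)$. Call $u\in Y$ *replaceable in $Y$* if some $T\subseteq Y$ satisfies
$$\Delta(u\mid T)+\lambda(T)<\lambda(u).$$
The *kernel* $K(Y)$ consists of the memories of $Y$ that are not replaceable in $Y$.

**Lemma 6 (Priced kernels).** *For all $Y,Y'\subseteq\mathcal U$:*

*(a) every $T\subseteq Y$ has a $T'\subseteq K(Y)$ with $\Delta(T\mid T')+\lambda(T')\le\lambda(T)$;*

*(b) $K(Y\cup Y')=K(K(Y)\cup Y')$.*

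By (b), pruning during the stream and pruning at its end give the same kernel. The reference writer assigns prices at random from $d+1$ levels, with cheaper levels much rarer. A few memories of one level then replace most memories of the next.

**Theorem 7 (Order-independent reference writer).** *Let $F$ be normalized, monotone and submodular, let $d\ge1$, and let a bound $N$ on the export size be known. There is a writer whose output, for every seed, depends only on $Y$ and satisfies*
$$F(X)\ge\frac{k^{2^{-d}}}{64k}\,\mathrm{OPT}(Y).$$
*After every stream it holds $O(d\sqrt k\log k\cdot N^{1/(d+1)})$ memories in expectation, at $O(\log n)$ bits each.*

Table 1 collects the bounds.

**Table 1.** Ratios of order-independent writers using $N^\gamma$ bits. Here $k$ is fixed, $N\to\infty$, and $\log n=O_{k,\gamma}(\log N)$.

| Space exponent | Achievable | Ceiling |
|---|---|---|
| $1/2<\gamma<1$ | $1/(64\sqrt k)$ | $4/\sqrt k$ |
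| $1/(d+1)<\gamma<1/d$ | $k^{2^{-d}}/(64k)$ | $2(d+1)k^{1/(d+1)}/k$ |
| $0<\gamma<\gamma_0(k,\varepsilon)$ | $1/k$ | $1/k+\varepsilon$ |

## 5 Sketches and Streams with Deletions

Theorem 4 places no restriction on the type of output, so it also applies to estimates of $\mathrm{OPT}(Y)$. Linear sketches are order-independent by construction. Algorithms that tolerate arbitrary deletions can be made so.

**Corollary 8 (Maximum coverage under deletions).** *On the package of Theorem 4, let $\beta<k/(1+\varepsilon)$. No $S$-bit algorithm of either kind below returns a number in $[\mathrm{OPT}(Y)/\beta,\mathrm{OPT}(Y)]$ with probability at least $2/3$ on every input:*

*(a) a linear sketch of the indicator vector of $Y$;*

*(b) a one-pass algorithm with at most $2^S$ states per seed, for insertion–deletion streams of unrestricted length whose multiplicities stay nonnegative and end as the indicator vector of $Y$.*

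Both $M$ and $\log n$ are $O_{k,\varepsilon}(\log 2S)$, so this rules out all space bounds polynomial in $M$ and $\log n$. The best one-pass bound we know of excluded factors $o(\sqrt k/\log k)$ [3, Corollary 6]. The factor $k$ is the one obtained by reporting the largest single set.

## 6 Related Work

**Streaming submodular selection.** With order dependence allowed, $1/2$ is the optimal small-space ratio under a cardinality constraint [4, 5]. It was recently attained, up to $\varepsilon$, under a knapsack constraint [6]. Random partitions of the input give constant-factor composable coresets [7]. The size analysis of our kernels uses the sample-and-prune idea of [8], and guessing the value scale follows [4].

**Order independence.** Lemma 6(b) is path independence in the sense of Plott [9]. Definition 2 resembles history independence [10], but constrains only the output. Symmetric streaming computations were related to distributed ones in [11].

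**Lower-bound techniques.** Hiding a valuable set among locally identical ones comes from [2, 3], and the case $d=1$ of Theorem 5 uses their idea directly. A similar symmetry argument limits cross-monotonic cost sharing [12]. Polynomial space is also needed to approximate the diameter of a general metric in dynamic streams [13]. The reduction in Corollary 8(b) is due to [14, 15], and we reprove the version we need.

## 7 Scope and Limitations

These are worst-case results. The hard exports are far larger than the natural packages of [1], and we make no empirical claim about the systems evaluated there. Order independence is required over all arrival orders, so the barrier does not apply when the order is fixed in advance.

The ceilings carry over to any model that includes unit costs and singleton groups. The reference writer is proved only in that case. It uses exhaustive search and a free random seed. For $d\ge2$, we do not close the gap between the exponents $2^{-d}$ and $1/(d+1)$. Corollary 8(b) uses very long streams with large intermediate multiplicities, and such reductions can fail for restricted streams [16].

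## A Deferred Proofs

### Proof of Lemma 3

Let $J\in H$ be uniform and independent of everything else, and consider the export
$$Y=\Big(\bigcup_{y:\,b_y=1}g\tau_yA_y\Big)\ \cup\ g\tau_JR .$$
The two parts are disjoint, because $\tau_J$ permutes the sets $\tau_yC$. The element $g\tau_J$ is uniform and independent of $J$. Reindexing $y$ as $J+y$ therefore shows that, conditioned on $b_J=e$, the export $Y$ is distributed as $gY_e$, for $e\in\{0,1\}$.

By order independence we may choose the arrival order. Present the first part and then the second, each in a fixed order of $\mathcal U$. Let $\Pi$ be the state after the first part, and let $Z$ consist of $g$ and the seed. The bits $b_y$ are independent given $Z$, and the state code is prefix-free. Hence, with information measured in bits,
$$\sum_{y\in H}I(b_y;\Pi\mid Z)\le \mathrm H(\Pi\mid Z)\le S.$$

Let $\delta_y(Z)$ be the distance between the laws of $\Pi$ given $(Z,b_y=0)$ and given $(Z,b_y=1)$. Each law is at distance $\delta_y(Z)/2$ from their average. Pinsker's inequality gives
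$$\mathbb E\,\delta_y(Z)^2\le 2I(b_y;\Pi\mid Z).$$
By Cauchy–Schwarz, $\mathbb E\,\delta_J(Z)\le\sqrt{2S/m}$.

The index $J$ is independent of $(Z,\Pi,(b_y)_y)$. Given $(Z,J)$, the second part of the stream is independent of $(\Pi,b_J)$. The output is a function of the seed, $\Pi$ and the second part. Its laws under $b_J=0$ and $b_J=1$ are thus within $\mathbb E\,\delta_J(Z)$. ∎

### Word packages

Both ceilings use the following packages. Fix an alphabet $\Sigma$, a length $r$ and a label set $\Lambda$. The candidates are the pairs $(x,\ell)\in\Sigma^r\times\Lambda$. The evidence units are $[r]\times\Sigma$, each of weight $1/r$. Candidate $(x,\ell)$ covers the units $(t,x_t)$ for $t\in[r]$, so every singleton has value $1$.

The group $\Gamma=\mathrm{Sym}(\Sigma)^r\times\mathrm{Sym}(\Lambda)$ acts on candidates and preserves $F$. The alphabet will be a disjoint union $\Sigma=\Sigma_0\cup\{\alpha_1,\dots,\alpha_k\}$. An export containing the $k$ constant words $\alpha_i\cdots\alpha_i$ has $\mathrm{OPT}=k$. If every word in $Y$ has at most $\delta r$ symbols outside $\Sigma_0$, then
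$$\mathrm{OPT}(Y)\le|\Sigma_0|+k\delta. \tag{1}$$

### Proof of Theorem 4

*Parameters.* Let $d=\lceil\log_{3/2}(k/\varepsilon)\rceil$ and $N_0=k$. For $0\le j<d$, let $m_{j+1}$ be the least power of two that is at least $2S(dN_j/\varepsilon)^2$, and put $N_{j+1}=N_jm_{j+1}$. Let $H_j$ be a binary vector space of size $m_j$. Set
$$\Sigma_0=\{0\},\qquad \Lambda=[k]\times H_1\times\dots\times H_d,\qquad r=\lceil18\cdot3^d\ln(2m_d)\rceil .$$

With $Q=4S(d/\varepsilon)^2$ we have $N_{j+1}\le QN_j^3$, so $N_d\le(k\sqrt Q)^{3^d}$. Since $9^d=O((k/\varepsilon)^{5.5})$, both $M=(k+1)r$ and $\log n=r\log(k+1)+\log N_d$ are $O((k/\varepsilon)^7\log2S)$.

*The forest.* A node of depth $j$ has label $(i,y_1,\dots,y_j,0,\dots,0)$ with $y_1,\dots,y_j\neq0$. Its children are obtained by choosing a nonzero $y_{j+1}$. There are at most $N_j$ nodes of depth $j$.

Each node $v$ receives a support $a_v\subseteq[r]$. We identify $v$ with the candidate that has its label and whose word is $\alpha_i$ on $a_v$ and $0$ elsewhere. Roots have support $[r]$, and we maintain
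$$3^{-j}r\le|a_v|\le(2/3)^jr\qquad\text{at depth }j.$$

For $v$ of depth $j<d$, choose a linear map $c_v:H_{j+1}\to\mathbb F_2^{a_v}$ such that $c_v(y)$ has weight between $|a_v|/3$ and $2|a_v|/3$ for every $y\ne0$. Such a map exists. For a uniformly random linear map, Hoeffding's inequality bounds the failure probability of each $y$ by $2e^{-|a_v|/18}\le1/m_d$, and there are fewer than $m_d$ nonzero $y$. Give child $y$ the support $a_v\setminus\operatorname{supp}c_v(y)$. This maintains the size bounds.

Let $\tau_y\in\Gamma$ swap $0$ and $\alpha_i$ in the coordinates of $\operatorname{supp}c_v(y)$, and add $y$ to the $H_{j+1}$-component of every label. By linearity, $y\mapsto\tau_y$ is a homomorphism. For $y\ne0$, it sends $v$ to child $y$.

*The exports.* Mark every root, and mark every other node independently with probability $1/2$. For a uniform $g\in\Gamma$, let $Y^+$ be the image under $g$ of all marked nodes. Let $Y^-$ be the image of the marked nodes of depth $d$. Then $\mathrm{OPT}(Y^+)=k$. By (1), $\mathrm{OPT}(Y^-)\le1+k(2/3)^d\le1+\varepsilon$.

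*Indistinguishability.* Pass from $Y^+$ to $Y^-$ by deleting the nodes of depth less than $d$ one at a time, in order of nondecreasing depth. Consider the step that deletes $v$, of depth $j$. If $v$ is unmarked, nothing changes. Conditioned on $v$ being marked, Lemma 3 applies with $C=A_y=\{v\}$. The bits $b_y$, $y\neq0$, are the marks of its children, none of which has been deleted. The set $R$ consists of all other remaining marked nodes. The output distribution therefore moves in total by at most
$$\sum_{j<d}N_j\sqrt{2S/m_{j+1}}\le\varepsilon .$$

A store selected from $Y^-$ has value at most $1+\varepsilon$. On $Y^+$, the expected value of the output is therefore at most $1+\varepsilon+k\varepsilon$. Some realization of $Y^+$ thus witnesses a ratio of at most $1/k+2\varepsilon$. ∎

### Proof of Theorem 5

*Parameters.* Let $L$ be the least power of two that is at least $k^{1/(d+1)}$. Let $m$ be the least power of two that is at least $2k^4d^2S$. Let $E$ and $H$ be binary vector spaces of sizes $L$ and $m$. Set
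$$\Sigma_0=[d]\times(E\setminus\{0\}),\qquad\Lambda=[k]\times H^d,\qquad r=\lceil3dL^d\ln(2m)\rceil .$$
Then $\log n=O_{k,d}(\log2S)$.

Choose linear maps $c_1,\dots,c_d:H\to E^r$ such that, whenever $y_1,\dots,y_d$ are all nonzero, at most $2r/L^d$ coordinates $t$ have $c_j(y_j)_t=0$ for every $j$. For independent uniformly random maps, this count is binomial with mean $r/L^d$. It exceeds twice its mean with probability at most $e^{-r/(3L^d)}\le(2m)^{-d}$. A union bound over fewer than $m^d$ tuples shows that suitable maps exist.

*The nodes.* For $i\in[k]$ and $y\in H^d$, define a candidate with label $(i,y)$. Its symbol at coordinate $t$ is $(j,c_j(y_j)_t)$ for the least $j$ with $c_j(y_j)_t\ne0$, and is $\alpha_i$ if there is no such $j$. Let $C_{i,j}$ consist of these candidates with $y_1,\dots,y_j\ne0$ and $y_{j+1}=\dots=y_d=0$.

For $j<d$ and $z\in H$, define $\tau^{i,j}_z\in\Gamma$ as follows. In each coordinate $t$, identify the symbols $\alpha_i$ and $(j+1,s)$ with the elements $0$ and $s$ of $E$. Translate these symbols by $c_{j+1}(z)_t$, and fix all others. In every label, add $z$ to $y_{j+1}$. The map $z\mapsto\tau_z^{i,j}$ is a homomorphism. The sets $\tau^{i,j}_zC_{i,j}$ with $z\ne0$ partition $C_{i,j+1}$.

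*The exports.* Define distributions $\pi_{i,j}$ on subsets of $C_{i,j}$. Let $\pi_{i,0}$ be concentrated on the one-element set $C_{i,0}$. Let $\pi_{i,j+1}$ be the law of
$$\bigcup_{z\ne0,\ b_z=1}\tau^{i,j}_zA_z,$$
where the $A_z\sim\pi_{i,j}$ and the uniform bits $b_z$ are independent. Draw $P_{i,j}\sim\pi_{i,j}$ independently for all $i\in[k]$ and $0\le j\le d$. For a uniform $g\in\Gamma$, put
$$Y^+=g\bigcup_{i,j}P_{i,j},\qquad Y^-=g\bigcup_iP_{i,d}.$$
Then $|Y^+|\le km^d\le k(4k^4d^2S)^d$ and $\mathrm{OPT}(Y^+)=k$. By (1), $\mathrm{OPT}(Y^-)\le d(L-1)+2k/L^d$.

*Indistinguishability.* Delete the sets $P_{i,j}$ with $j<d$ in order of nondecreasing $j$. Each deletion is an instance of Lemma 3 with $C=C_{i,j}$ and $A_0=P_{i,j}$. The union over nonzero indices is $P_{i,j+1}$, and $R$ is the union of the other remaining sets. The output distribution moves in total by at most $kd\sqrt{2S/m}\le1/k$. The expected value of the output on $Y^+$ is therefore at most
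$$d(L-1)+2k/L^d+1\le2(d+1)k^{1/(d+1)}.\qquad∎$$

### Proof of Lemma 6

For monotone submodular $F$, the marginal $\Delta(T\mid X)$ is nonincreasing in $X$. For all sets $A,X,X'$, it follows that
$$\Delta(A\mid X')\le\Delta(X\mid X')+\Delta(A\mid X\cup X')\le\Delta(X\mid X')+\Delta(A\mid X). \tag{2}$$

(a) Choose $T'\subseteq Y$ minimizing $\Delta(T\mid T')+\lambda(T')$. The minimum is at most $\lambda(T)$, since $T'=T$ is allowed. Suppose some $u\in T'$ is replaceable in $Y$, with witness $T_u$. Put $T''=(T'\setminus\{u\})\cup T_u$. By (2),
$$\Delta(T\mid T'')\le\Delta(T'\mid T'')+\Delta(T\mid T')\le\Delta(u\mid T_u)+\Delta(T\mid T').$$
Also $\lambda(T'')\le\lambda(T')-\lambda(u)+\lambda(T_u)$. Adding the two bounds shows that $T''$ is strictly better than $T'$, a contradiction. Hence $T'\subseteq K(Y)$.

(b) Put $Z=Y\cup Y'$ and $Z'=K(Y)\cup Y'$. A memory replaceable in a set is replaceable in every superset. Thus $K(Z)\subseteq Z'\subseteq Z$, and $K(Z)\subseteq K(Z')$.

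Conversely, let $u\in Z'$ be replaceable in $Z$, with witness $T$. Apply (a) in $Z$ to obtain $T'\subseteq K(Z)\subseteq Z'$. By (2),
$$\Delta(u\mid T')+\lambda(T')\le\Delta(u\mid T)+\lambda(T)<\lambda(u).$$
So $u\notin K(Z')$. ∎

### Proof of Theorem 7

*Prices.* For $0\le i\le d$, put $\beta_i=16(16k)^{-2^{-i}}$. These numbers increase, with
$$\beta_0=1/k,\qquad\beta_1=4/\sqrt k,\qquad\beta_i^2=16\beta_{i-1}.$$
If $\beta_d>1$, then $k^{2^{-d}}<16$ and the best singleton meets the guarantee. Assume $\beta_d\le1$, so that $\beta_{i-1}\le\beta_i/16$.

Let $D=N^{1/(d+1)}$. The seed gives each candidate an independent level $\nu(u)\in\{0,\dots,d\}$, equal to $i$ with probability $p_i$ proportional to $D^i$. A *scale* is an integer power $V$ of two. At scale $V$, use prices $\lambda_V(u)=V\beta_{\nu(u)}$ and write $K_V$ for the kernel. Define
$$\Psi_V(Y)=\max\{F(T)-\lambda_V(T):T\subseteq Y,\ \lambda_V(T)\le V\}.$$
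Every set in this maximum has at most $k$ elements.

The set $T'$ of Lemma 6(a) satisfies $\lambda_V(T')\le\lambda_V(T)$. Since $F(T)\le F(T')+\Delta(T\mid T')$, it also satisfies $F(T')-\lambda_V(T')\ge F(T)-\lambda_V(T)$. Hence
$$\Psi_V(Y)=\Psi_V(K_V(Y)). \tag{3}$$

Call $V$ *saturated* if $\Psi_V(Y)>2V$. Saturation persists when $Y$ grows and when $V$ is halved.

Let $\mu$ be the largest singleton value in $Y$. If $\mu=0$, all kernels are empty and the writer outputs the empty store. Otherwise:

- every $V<\mu/3$ is saturated, by the best singleton;
- no $V\ge k\mu/2$ is saturated;
- every $V>k\mu$ has an empty kernel, because $T=\varnothing$ replaces every memory.

The least unsaturated scale $W$ therefore lies in $[\mu/3,k\mu]$.

*The writer.* It stores the best singleton, the position of $W$ among the $O(\log k)$ scales in $[\mu/3,k\mu]$, and the kernels $K_V(Y)$ for $W\le V\le k\mu$. When a memory arrives, it updates the kernels by Lemma 6(b). It then tests saturation by (3), raises $W$ if necessary, and drops the kernels below $W$. Neither $W$ nor $\mu$ decreases, so every kernel it needs is either stored or known to be empty.

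At the end it outputs a best subset of $Z=K_W(Y)$ of size at most $k$. All ties are broken in a fixed order. The state and the output depend only on the seed and $Y$.

*Value.* Since $W/2$ is saturated, some $T\subseteq Y$ has $\lambda_{W/2}(T)\le W/2$ and $F(T)-\lambda_{W/2}(T)>W$. Doubling the prices gives $\Psi_W(Y)>W/2$. By (3), $\mathrm{OPT}(Z)>W/2$.

Let $O$ be an optimal store for $Y$. Lemma 6(a) gives $T'\subseteq Z$ with
$$\Delta(O\mid T')+\lambda_W(T')\le k\beta_dW.$$
Each price is at least $W/k$, so $|T'|\le k^2\beta_d$. Thus $T'$ splits into at most $\lceil k\beta_d\rceil\le2k\beta_d$ sets of size at most $k$. By subadditivity,
$$\mathrm{OPT}(Y)\le F(T')+k\beta_dW\le4k\beta_d\,\mathrm{OPT}(Z).$$
Finally, $1/(4k\beta_d)\ge k^{2^{-d}}/(64k)$.

*Space.* Fix $Y$, a scale $V$ and a level $i\ge1$. Put
$$j=\lfloor\beta_i/(2\beta_{i-1})\rfloor+1\le2\sqrt k+1.$$
Scan $Y$ in a fixed order, starting from $T=\varnothing$. Call the current memory $u$ *active* if $|T|<j$ and $\Delta(u\mid T)\ge V\beta_i/2$. Add it to $T$ if it is active and has level $i-1$.

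Suppose $|T|$ reaches $j$. Then $\lambda_V(T)\le V(\beta_i/2+\beta_{i-1})\le V$, and
$$F(T)-\lambda_V(T)\ge jV\beta_i/4>V\beta_i^2/(8\beta_{i-1})=2V.$$
So $V$ is saturated.

If $V$ is unsaturated, the final $T$ therefore has $|T|<j$ and $\lambda_V(T)\le V\beta_i/2$. Every inactive $u$ has $\Delta(u\mid T)<V\beta_i/2$ by submodularity. Hence every inactive memory of level $i$ is replaceable.

Whether $u$ is active depends only on the levels of earlier memories. The expected number of active memories of level $i$ is thus $(p_i/p_{i-1})\,\mathbb E|T|\le Dj$. Level $0$ contains at most $Np_0\le D$ memories in expectation. Therefore
$$\mathbb E\big[\,|K_V(Y)|\cdot\mathbf 1\{V\text{ unsaturated}\}\big]\le D\big(1+d(2\sqrt k+1)\big).$$
The $O(\log k)$ scales in $[\mu/3,k\mu]$ do not depend on the seed. Summing over them proves the space bound. ∎

### Proof of Corollary 8

A correct estimator exceeds $1+\varepsilon$ with probability at least $2/3$ on $Y^+$ and at most $1/3$ on $Y^-$. By Theorem 4, it cannot be an order-independent $S$-bit writer. This proves (a). For (b), we convert the algorithm into such a writer, following [14, 15].

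For each seed, the algorithm is a deterministic automaton on $2^S$ states. Extend its transitions arbitrarily to all updates. Call a sequence of updates *balanced* if it changes no multiplicity in total. There are finitely many transition tables. Hence there is an $h$ such that, in each table, any state reachable from another by a balanced sequence is reachable by one of length at most $h$.

Consider the Markov chain on states that applies a uniformly random balanced sequence of length at most $h$. The empty sequence is allowed, so the powers of its transition matrix converge. To *mix* is to take one step according to the limit matrix. The writer simulates the algorithm as follows.

1. Insert $h$ copies of every candidate and mix, reaching a state $q_0$.
2. Insert the export as it arrives.
3. Mix, delete the initial copies, and output.

It uses $S$ bits, with the mixing randomness included in its seed. Replacing each mix by $t$ steps of the chain gives a legal random stream that is independent of the algorithm's seed. Letting $t\to\infty$ shows that the writer is correct with probability at least $2/3$.

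It remains to check order independence. The state $q_0$ lies in a closed communicating class of the chain. Let $\sigma$ and $\sigma'$ be two orders of $Y$. Let $\mathcal C$ and $\mathcal C'$ be closed classes reachable by balanced sequences after applying $\sigma$ and $\sigma'$, respectively, to $q_0$.

Start in $\mathcal C'$ and delete $Y$. The resulting state is reachable from $q_0$ by a balanced sequence, so another balanced sequence returns it to $q_0$. Now apply $\sigma$, followed by a balanced sequence leading into $\mathcal C$. The whole path from $\mathcal C'$ to $\mathcal C$ is balanced, so $\mathcal C=\mathcal C'$. The final mix therefore samples the stationary distribution of a class determined by the automaton, $q_0$ and $Y$. The writer is order-independent. ∎

Candidates with the same word have the same coverage row. If the set system must consist of distinct sets, write each label in binary on $2\lceil\log_2|\Lambda|\rceil$ additional units of weight $1/r$. With the parameters of Theorem 4, this changes every value by at most $\varepsilon$ and does not affect the indistinguishability argument.
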